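# COINS AND ROUTING IN LOOPED TRANSFORMERS: WORK–CALL FRONTIERS FOR STAR-FREE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A looped Transformer may toss coins, and it may let content decide which positions a head reads. The known work–call frontier for parity allows both abilities, yet its optimal loops use neither. We ask whether they can save calls on a finite-state task. For star-free languages with a neutral letter, we show that neither helps alone and that they can help together. We determine the optimal call order for every such language when one ability is withheld, at all work, workspace, and row-imbalance budgets. Outside the class DA, this frontier has an inverse-Ackermann term that additional work reduces and additional imbalance does not. With both abilities, the term disappears on the whole second level of the Straubing–Thérien hierarchy, and we again obtain matching bounds. For example, at linear work and polynomial imbalance, checking a flip-flop memory trace takes $\Theta(\alpha(n))$ calls with either ability and $O(1)$ calls with both. The lower bounds place no limit on numerical precision.

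## 1 INTRODUCTION

A looped Transformer applies one block repeatedly to an array of rows. Each application is a *call*, and its cost depends on how many positions the attention heads read. Anonymous (2026) charges every such read and determines the fewest calls for parity when rows retain data from a fixed alphabet. The answer depends on a work budget $B$, a row capacity $M$, and a cap $\kappa$ on the imbalance of row costs. Work and imbalance enter only through the product $\kappa B$.

**Two unused abilities.** That lower bound covers loops that toss coins and loops whose rows choose their source lists from their contents. The matching construction is deterministic and has fixed lists. This prompts our question: *Can coins or content-dependent routing save calls on a finite-state task, and is either enough without the other?*

**A task on which routing can matter.** Every bit of a parity instance matters, so there is no good place to concentrate effort. Consider instead a trace of a one-bit memory, following Liu et al. (2023). Its letters are writes $\mathsf W_0,\mathsf W_1$, reads $\mathsf R_0,\mathsf R_1$, and a blank $\square$. The *flip-flop language* requires each read to agree with the nearest preceding nonblank letter, if there is one. A violation is a pair of letters separated by an unknown number of blanks. Searching every distance everywhere is expensive, so a loop would benefit from learning where each distance is worth searching. We study this task within the star-free languages, which dense hard attention recognizes at constant depth (Yang et al., 2024).

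**Main findings.** Write

$$\Phi=\frac nM+\frac{\log n}{\log(2+\kappa B/n)},$$

and let $\alpha(B,n)$ be the inverse-Ackermann function defined in Section 3. The following results concern star-free languages with a neutral letter.

1. **Neither ability helps alone.** Languages in DA need one call (Proposition 3). All others need $\Theta(\Phi+\alpha(B,n))$ calls, both without coins and without content-dependent routing (Theorem 4). A loop using neither ability attains this order.
2. **Together they remove a term.** With both abilities, every level-two language outside DA needs $\Theta(\Phi)$ calls (Theorem 5). This class includes the flip-flop language. The lower bound $\Omega(\Phi)$ holds throughout the star-free languages outside DA, so none of them admits a larger saving.
3. **Imbalance can replace work only when both are available.** For the flip-flop language, budgets with equal $\kappa B$ can have different optimal call orders if one ability is withheld. With both, the order again depends only on the product (Section 6).

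**Scope and limitations.** We use hard attention and positionwise input embeddings. Randomized loops have bounded error and are charged expected work on their worst input. The separation grows extremely slowly and makes no prediction about latency. Above level two, the optimum with both abilities is determined only up to the term $\alpha(B,n)$.

## 2 RELATED WORK

Table 1 lists the closest results.

*Table 1: Bounds for finite-state tasks and chaining. Chaining asks each nonzero array entry to find the preceding one.*

| Paper | Model | Central result |
|---|---|---|
| Chandra et al. (1985) | Fixed circuits | Almost linear size at constant depth for aperiodic products |
| Raman (1990) | Randomized PRAM | Constant-time chaining on sufficiently sparse inputs |
| Chaudhuri & Radhakrishnan (1993) | Deterministic PRAM | $\Omega(\alpha(n))$ time for chaining with linearly many processors |
| Koucký et al. (2005) | Fixed circuits | With a neutral letter, linear-wire $\mathrm{AC}^0$ regular languages are those in DA |
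| Anonymous (2026) | Loops | Parity frontier for finite retained data |
| **This paper** | **Loops** | **Star-free frontiers; a saving that needs both coins and routing** |

**Wires and parallel time.** The boundary at DA is due to Koucký et al. (2005); Cadilhac & Paperman (2022) treat languages without a neutral letter. Those results concern fixed Boolean circuits. We show that the boundary survives unbounded records together with either ability, and fails with both. Our lower bounds concern a single output bit, whereas chaining has many outputs. Our randomized construction needs no sparsity promise.

**Sparse attention.** Zhan et al. (2025) compare content-dependent and fixed patterns on a recall task. Ding (2026) proves average-case lower bounds for dynamic top-$k$ attention. Here the budget is on total work, so a few rows may read long lists.

**Constructions and lower-bound tools.** We take the model, chunk loading, partial padding, and the two query simulations behind $\Omega(\Phi)$ from Anonymous (2026). Choosing a lightly used range of fan-ins goes back to Dolev et al. (1983), and our deterministic adversary follows the general plan of Chaudhuri & Radhakrishnan (1993). Lemma 9 is the recursion of Chandra et al. (1985), arranged to use linear storage. The randomized construction uses triangular matrices (Pin & Straubing, 1981), arch factorizations (Hébrard, 1991), and the standard isolation of a few items by hashing. To our knowledge, its scale-selection rule (Lemma 11) and the resulting separation are new.

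## 3 THE COMPUTATIONAL MODEL

### 3.1 LOOPS AND BUDGETS

The input is $w\in\Sigma^n$ for a fixed alphabet. Frozen record $j$ depends on the input only through $w_j$, and $O(n)$ further records may hold input-independent metadata. There are $m\le M$ mutable rows, each initialized from constantly many fixed positions.

A call has constantly many *stages*. In each stage, every row runs constantly many heads and then a constant-width ReLU map. A head either *gathers* one address or *scans* a list. A scan returns the eligible source of highest score, with a fixed tie order and a default if none is eligible.

Addresses and lists are determined by the row's record, constantly many designated controller records, metadata, and coins. Scores and masks may also depend on the source being scored. Stopping and readout inspect constantly many designated records. Every run makes at least one call.

Let $a_{si}$ be one plus the number of slots read by row $i$ at stage $s$, including masked slots. Every stage must satisfy

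$$m\max_i a_{si}\le\kappa\sum_i a_{si}.$$

Work is $\Omega(\sum_{s,i}a_{si})$ and also includes preparation, list enumeration, and local maps. Records have $O(\log n)$ bits, and storage is $O(n\log n)$ bits. Our lower bounds use neither of these last two limits.

This is the model of Anonymous (2026) with a positionwise encoder. That paper also admits an attention encoder, which at quadratic work would solve every star-free task before the first call.

**Definition 1 (Three optima).** Fix $0<\delta<1/2$. Let $R^*_{\rm both}$ be the least worst-case expected number of calls among loops with error at most $\delta$ and expected work at most $B$ on every input. Let $R^*_{\rm det}$ be the optimum without coins. Let $R^*_{\rm obl}$ be the optimum with *oblivious routing*: the coins fix a schedule of addresses and lists that every input follows until it stops.

Deterministic loops may route by content. Oblivious loops may still score and mask by content.

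Put $A_0(\rho)=2\rho$, and let $A_{t+1}(\rho)$ be the result of applying $A_t$ to $\rho$ a total of $\rho$ times. Define

$$\alpha(B,n)=\min\{t\ge1:A_t(\lfloor B/n\rfloor)\ge n\}.$$

For $B=Kn$ with fixed $K\ge2$, this has the order of the usual inverse-Ackermann function $\alpha(n)$. For $\rho\ge2$,

$$A_{t+1}(\rho)\ge\max\{A_t(2\rho),\,2A_t(\rho)\}.\tag{1}$$

Thus constant factors in $B/n$ or in the target $n$ change $\alpha$ by an additive constant.

### 3.2 TASKS

A letter $\square$ is *neutral* for $L$ if inserting or deleting it never changes membership. A regular language is star-free exactly when it is recognized by a finite aperiodic monoid (Schützenberger, 1965). Aperiodicity means $x^{\omega+1}=x^\omega$, where $x^\omega$ is the idempotent power of $x$.

**Definition 2 (Two subclasses).** A regular language is in *DA* if its syntactic monoid satisfies $(xy)^\omega x(xy)^\omega=(xy)^\omega$. It has *level two* if it is a Boolean combination of languages

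$$\Sigma_0^*a_1\Sigma_1^*\cdots a_h\Sigma_h^*,\qquad \Sigma_i\subseteq\Sigma,\quad a_i\in\Sigma.$$

The flip-flop language has level two, since it forbids finitely many patterns $\Sigma^*a\,\square^*a'\Sigma^*$. It is outside DA, as $x=\mathsf R_0\mathsf W_1$ and $y=\mathsf W_0$ show.

Throughout, $1\le\kappa\le M\le n$, $n$ is sufficiently large, and $B\ge K_0n$. The constant $K_0$ and the architecture caps are fixed and sufficiently large for $L$ and $\delta$. Implied constants do not depend on $n,B,M,\kappa$.

## 4 THE FRONTIER WITH ONE ABILITY

Languages in DA need only a few searches.

**Proposition 3 (One row suffices in DA).** *Every language in DA has a deterministic oblivious loop with one row, one call, and $O(n)$ work.*

*Proof.* Such a language is a Boolean combination of tests that a fixed sequence of moves succeeds, each move going to the next or previous occurrence of a given letter (Schwentick et al., 2001). Each move is one masked scan of the whole input. □

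All remaining star-free languages with a neutral letter share one frontier.

**Theorem 4 (Coins alone or routing alone).** *Let $L$ be star-free, outside DA, and have a neutral letter. Then*

$$R^*_{\rm det},\ R^*_{\rm obl}=\Theta\!\left(\frac nM+\frac{\log n}{\log(2+\kappa B/n)}+\alpha(B,n)\right).$$

*An exact deterministic loop with oblivious routing attains the upper bound.*

The first term counts the calls needed to take in the input. The second reflects the longest affordable list. The third is the cost of covering all distances between related letters, and it persists when imbalance is unrestricted. Appendix A proves the lower bounds, and Appendix B gives the construction.

## 5 THE FRONTIER WITH BOTH ABILITIES

**Theorem 5 (Coins with content-dependent routing).** *Under the hypotheses of Theorem 4, $R^*_{\rm both}=\Omega(\Phi)$. If $L$ also has level two, then*

$$R^*_{\rm both}=\Theta\!\left(\frac nM+\frac{\log n}{\log(2+\kappa B/n)}\right).$$

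**Choosing scales by sampling.** Place a tree of intervals over the input. Each interval samples its positions at a rate that decreases geometrically with its height, so all samples together have linear cost. An interval is examined in full when its sample misses a letter that its parent's sample finds. On every input, these intervals have linear expected total length (Lemma 11). Any given pair of consecutive occurrences of that letter is likely to be found by one of them or by the root (Lemma 12).

The rule uses both abilities. Coins prevent the input from systematically avoiding the samples. Routing lets the unselected intervals skip their scans.

**From pairs to level two.** A level-two language is determined by an automaton whose runs change state only boundedly often. Verifying one run therefore requires only boundedly many pairs to be found. An induction on the alphabet turns these pairs into the transition matrix of the input. Appendix C gives the proof.

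## 6 WHAT THE TWO ABILITIES BUY

Substituting linear work into Theorems 4 and 5 gives the separation.

**Corollary 6 (Linear work).** *Let $L$ be a level-two language outside DA with a neutral letter. For $B=K_0n$, $M=n$, and $\kappa\ge n^{\epsilon}$ with fixed $\epsilon>0$,*

$$R^*_{\rm det}=\Theta(\alpha(n)),\qquad R^*_{\rm obl}=\Theta(\alpha(n)),\qquad R^*_{\rm both}=\Theta(1).$$

*Table 2: Optimal call orders at $M=n$. The parity column is from Anonymous (2026) and assumes finite retained data.*

| Work | Imbalance | Flip-flop, one ability | Flip-flop, both | Parity |
|---|---|---|---|---|
| $K_0n$ | $1$ | $\log n$ | $\log n$ | $\log n$ |
| $K_0n$ | $\lceil\log n\rceil$ | $\log n/\log\log n$ | $\log n/\log\log n$ | $\log n/\log\log\log n$ |
| $K_0n^{3/2}$ | $1$ | $1$ | $1$ | $\log n/\log\log n$ |
| $K_0n$ | $\lceil\sqrt n\rceil$ | $\alpha(n)$ | $1$ | $\log n/\log\log n$ |

The last two rows have the same product $\kappa B$, up to rounding. They give the same order for parity. For the flip-flop language, they give the same order only when both abilities are available.

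## 7 DISCUSSION

On star-free tasks with a neutral letter, a loop improves on the call order of fixed deterministic wiring only if it can act on random measurements of its input. The improvement is the removal of an inverse-Ackermann term, and it is available on every level-two task outside DA.

We do not know whether $R^*_{\rm both}=\Theta(\Phi)$ for all star-free languages outside DA with a neutral letter. Our procedure may miss any particular witness with small constant probability. This suffices when a run needs boundedly many witnesses, but a deeper language can require a witness in each of linearly many regions.

## A LOWER BOUNDS

### A.1 A NORMAL FORM AND HARD INPUTS

**Normal form.** Fix the coins. We represent $r\ge1$ calls by $T=O(r)$ *steps*. In a step, each row chooses one list from its own record and appends the winner's identity and record to its own. Rows start with constant records, and the output is a function of one final record.

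To obtain this form, perform initialization and all reads of designated records by singleton lists, and run the heads one at a time. Records retain their histories, so each head can recover the source state it needs. The number of slots grows by a constant factor plus $O(m)$. After stopping, rows use empty lists; an oblivious loop instead continues its schedule.

**Hard inputs.** Since $L$ is outside DA, there are words $x,y$ for which $e=(xy)^\omega$ and $exe$ differ in the syntactic monoid. Aperiodicity gives $e\,xy=xy\,e=e$. Choose a context $(s',t')$ distinguishing $e$ from $exe$, and put $s=s'e$ and $t=et'$. For all $i,j,h\ge0$, the words

$$s(xy)^ht\qquad\text{and}\qquad s(xy)^ix(xy)^jt$$

have opposite answers. Call these forms *matched* and *defective*, ignoring blanks.

Consider inputs $sz_1\cdots z_Nt$ with variables $z_i\in\{\square,x,y\}$. Pad the three values with blanks to a common length, and pad the input to length $n$. We may take $N=\Theta(n)$ to be a power of two. Each frozen record depends on at most one variable.

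Given variables $u_1<v_1<\dots<u_P<v_P$, define a random matched input $Z$. Set each pair independently and uniformly to $(\square,\square)$ or $(x,y)$, and make all other variables blank. Obtain a defective input $Z'$ by resetting one uniformly chosen pair to $(x,\square)$. Put $\gamma=(1-2\delta)/8$. A correct loop answers differently on $Z$ and $Z'$ with probability at least $8\gamma$.

A *selection query* takes an ordered list of tests, each on one variable, and returns the first that holds, if any. Suppose a scanning row's record is known and each source depends on at most one variable. Then one selection query determines the scan's result: list the eligible slot–value outcomes by decreasing score and tie priority.

**Lemma 7 (A planted defect).** *A deterministic procedure making at most $Q$ selection queries answers differently on $Z$ and $Z'$ with probability at most $2Q/P$.*

*Proof.* In both inputs, $u_i$ takes values in $\{\square,x\}$ and $v_i$ in $\{\square,y\}$. Answer each query on $Z$ by going down its list. Reveal a pair whenever an encountered test on it is nonconstant on these domains. A newly revealed pair satisfies that test with probability $1/2$. Hence at most $2Q$ pairs are revealed in expectation. If the reset pair is not among them, all queries have the same answers on $Z'$. □

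### A.2 THE BOUND $\Omega(\Phi)$

Consider any loop with worst-case expected call count $\bar R$. Truncate it after $\lceil\bar R/\gamma\rceil$ calls, giving $T=O(\bar R)$ steps. Pair all $N$ variables consecutively. By Markov's inequality, the truncated outputs on $Z$ and $Z'$ differ with probability at least $6\gamma$.

For fixed coins, simulate all rows step by step. Their preceding records are always known, so $mT$ selection queries suffice. Lemma 7 gives $mT=\Omega(n)$, and therefore $\bar R=\Omega(n/M)$.

Next let $q_s$ be one plus the longest list length at step $s$ on $Z$. Evaluate the output recursively, computing first a row's preceding record and then every source it lists. This reads at most $\prod_s q_s$ variables.

With probability at least $1-\gamma$, the work on $Z$ is at most $B/\gamma$. The imbalance cap then gives $\sum_s q_s=O(T+\kappa B/m)$. By the arithmetic–geometric mean inequality and $mT=\Omega(n)$,

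$$\prod_s q_s\le(c\kappa B/n)^T$$

for a constant $c$. The outputs can differ only if this evaluation reads the reset pair. Thus $(c\kappa B/n)^T\ge5\gamma N/2$, which proves the second term of $\Phi$. This establishes the lower bound in Theorem 5 and the first two terms in Theorem 4. □

### A.3 RANDOM THINNING

For a power of two $K\ge64$, define $G_0(K)=K$ and

$$G_t(K)=f_{K^2},\qquad\text{where } f_0=K,\quad f_{i+1}=f_i^5\,G_{t-1}(f_i^4).$$

All these numbers are powers of two. They satisfy

$$G_t(K)\le A_{2t+1}(K).\tag{2}$$

This is clear for $t=0$. If $G_{t-1}\le A:=A_{2t-1}$, then $f^5\le2^f\le A(f)$ for $f\ge64$, so

$$f^5G_{t-1}(f^4)\le A(A(f))^2\le A(A(A(f))).$$

Iterating gives $G_t(K)\le A_{2t}(3K^2)\le A_{2t}(A_{2t}(K))\le A_{2t+1}(K)$.

Fix a number $W$. A *$(t,K)$-layout* is a nonempty set $V$ of variables with $W\le K|V|$, partitioned into *cells* of $G_t(K)$ consecutive members. For $t\ge1$, *thin* it as follows.

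1. Choose $i$ uniformly from $\{0,\dots,K^2-1\}$ and put $f=f_i$.
2. Divide each cell into runs of $f^3$ consecutive members. Independently keep one uniform member of each run.
3. Group the kept variables consecutively into cells of size $G_{t-1}(f^4)$.

The result is a $(t-1,f^4)$-layout. Since $f^3G_{t-1}(f^4)$ divides $G_t(K)$, each new cell lies in an old one, and the number of cells does not decrease. The parameter $K$ at least doubles.

**Lemma 8 (One thinning).** *Fix a family of subsets of $V$, possibly with repetitions, of total size at most $W$. Call a set* large *if its size exceeds $f_{i+1}$. Say that a kept variable* clashes *if it shares a non-large set with another kept variable. Then:*

1. *The number of large sets is at most $1/K$ times the number of new cells.*
2. *The expected fraction of kept variables that clash is at most $2/K$.*
3. *Every fixed subset of $V$ retains its fraction of the layout in expectation.*

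*Proof.* There are $|V|/(f^3G_{t-1}(f^4))$ new cells and at most $K|V|/f_{i+1}$ large sets. The ratio is at most $K/f^2\le1/K$.

Given $i$, each variable is kept with probability $f^{-3}$, and exactly $|V|f^{-3}$ are kept. This proves the third claim.

The ranges $(f_i,f_{i+1}]$ are disjoint. Sets with sizes in the chosen range therefore have expected total size at most $W/K^2\le|V|/K$. They contribute at most $1/K$ to the expected clashing fraction. Sets of size at most $f$ contain at most $fW$ ordered pairs of distinct variables, each kept with probability at most $f^{-6}$. Their contribution is at most

$$\frac{fWf^{-6}}{|V|f^{-3}}\le\frac K{f^2}\le\frac1K.\qquad\square$$

In both arguments below, the normal form has $T$ steps and reads at most $W_0=O(B)$ slots on every input. Put $W=3(W_0+m)$. Let $K_*$ be the least power of two at least $\max\{64,10/\gamma,W/N\}$, so $K_*=O(B/n)$.

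We will show that $N<G_T(K_*)$. By (1) and (2), this gives $\alpha(B,n)\le2T+O(1)$, as required. Suppose instead that $N\ge G_T(K_*)$. Then all $N$ variables form a $(T,K_*)$-layout.

### A.4 ROUTING WITHOUT COINS

We thin once per step and maintain a partial assignment. Unassigned variables are called *live* and belong to the current layout. We maintain two invariants.

- Each record depends on at most one live variable.
- Assigned nonblank variables form pairs $(x,y)$ spanning disjoint intervals. No such interval meets the interval spanned by a cell that contains a live variable.

Initially all variables are live and both invariants hold.

**The possible scans.** At the next step, a row has one possible scan for each value of its live variable, or a single scan if it has none. For each possible scan, form the set containing the row's live variable and those of its listed sources. Giving all live variables one common value realizes all scans for that value simultaneously. Applying the work bound to these three inputs shows that the sets have total size at most $W$.

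By Lemma 8, we can choose a thinning in which the fraction of variables that are assigned or clashing exceeds the previous assigned fraction by at most $2/K$. Set all discarded or clashing live variables to $\square$.

**Fixing the large scans.** In each new cell, call the first and last live variables its *guards*. Restrict the first to $\{\square,x\}$ and the last to $\{\square,y\}$. If they coincide, set that variable to $\square$.

Process the scans with large sets one at a time, holding each one's query record fixed. Choose its best eligible slot–value outcome that remains attainable. If there is none, or if that outcome is already forced, the result is constant. Otherwise assign the relevant variable a value that forces it. Match a value $x$ by assigning $y$ to the last guard, or a value $y$ by assigning $x$ to the first guard. Set the cell's other live variables to $\square$. The scan's result is now constant. After processing all large scans, set the remaining guards to $\square$.

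**The invariants persist.** Each new pair lies in a cell with no remaining live variable, so the second invariant holds. Each non-large set now contains at most one live variable. If a row's own variable remains live, all its possible scans therefore depend only on that variable. Otherwise the row has a single scan, whose result depends on at most one live variable. The first invariant follows.

**The contradiction.** The assigned fraction grows by at most $5/K$: clashes contribute $2/K$, cells used for large scans contribute $1/K$, and guards contribute $2/K$. Since $K$ at least doubles, the final assigned fraction is at most $10/K_*$. The final layout has at least 64 variables, so at least two remain live.

The output ignores one of them. Set it to either $\square$ or $x$, and make all other live variables blank. These inputs are respectively matched and defective, yet receive the same answer. Hence $R^*_{\rm det}=\Omega(\alpha(B,n))$. □

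### A.5 COINS WITHOUT CONTENT-DEPENDENT ROUTING

Truncate each schedule after $\lceil\bar R/\gamma\rceil$ calls, or just before its accumulated row charges would force work above $B/\gamma$. Pad with empty steps to a common $T=O(\bar R)$. On each input, truncation changes the answer with probability at most $2\gamma$.

Perform $T$ thinnings independently of the loop's coins. Pair consecutive members of the final layout $V$, and draw $Z,Z'$ from these $|V|/2$ pairs. The truncated outputs must differ with probability at least $4\gamma$.

Now fix the loop's coins, and hence all its lists. Along the thinnings, we declare some variables *exposed* and give each record at most one variable as its *label*. Initially frozen records carry their own variables, and rows have no label.

At a step, form for each row the set of its own label and its sources' labels. These sets have total size at most $W$ and are determined before that step's thinning. After thinning, expose every clashing variable, and erase all labels that were discarded or exposed. A row with a large set keeps its own label, if any. Any other row takes the sole kept, unexposed member of its set, if there is one.

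On inputs that are blank outside the current layout, induction shows that every record is determined by three things: its label's value, the exposed variables, and the results of large scans performed so far.

We can therefore compute the output by selection queries. First read the exposed variables in the final layout. Then handle the large scans in chronological order. For each, one query reads the scanning row's label and a second determines the result. One last query reads the output's label.

By Lemma 8, the expected exposed fraction of $V$ is at most $4/K_*$. Cell counts never decrease, so there are at most $2|V|/K_*$ large scans. Also $|V|\ge K_*$. The resulting query bound $Q$ depends only on the coins and thinnings, and satisfies $\mathbb E[Q/|V|]\le9/K_*$.

Lemma 7 now bounds the probability of different outputs by $36/K_*<4\gamma$. This contradiction proves $R^*_{\rm obl}=\Omega(\alpha(B,n))$. □

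## B THE CONSTRUCTION WITH NEITHER ABILITY

### B.1 A CIRCUIT FOR APERIODIC PRODUCTS

A *fill* maps a sequence over $\{0,1,\bot\}$ to the sequence giving, at each position, the last preceding value other than $\bot$. Its default is $\bot$.

Every star-free language is defined at the last position by a formula using letter tests, Boolean operations, and strict *since* (Gabbay et al., 1980; see Yang et al., 2024, Theorem 5). One fill evaluates "$\varphi$ since $\psi$": write 1 where $\psi$ holds, 0 where neither holds, and $\bot$ elsewhere. Consequently, constantly many fills and positionwise tables compute products in any fixed aperiodic monoid.

A *last-gate* returns the last value other than $\bot$ in its list. A circuit's *description size* counts its gates and explicitly stored list entries. A list that is an interval is stored by its endpoints.

**Lemma 9 (A sparse fill).** *Let $\rho\ge2$ and $\ell\le A_t(\rho)$ be powers of two. A fill of length $\ell$ has a last-gate circuit of depth at most $3t+1$, fan-in at most $\ell$, at most $12\rho\ell$ wires, and description size at most $12\ell$.*

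*Proof.* If $\ell\le2\rho$, let each output scan its prefix. This covers $t=0$.

Otherwise put $\rho_0=\rho$, $\rho_{i+1}=A_{t-1}(\rho_i)$, and $b_i=\min\{2\rho_i,\ell\}$. The least $h$ with $b_h=\ell$ is at most $\rho$. For each $i<h$, summarize every aligned block of length $b_i$ by one last-gate. Within each block of length $b_{i+1}$, fill these summaries recursively with parameters $(t-1,\rho_i)$.

For each block of length $b_0$, one gate scans the $h$ recursive outputs belonging to it and its ancestors, highest first. This gives the last value before the block. Each position also scans its prefix within the block, and a binary gate combines the two results.

Depth grows by three. The recursive circuits have at most $\sum_{i<h}12\rho_i\ell/b_i\le6\rho\ell$ wires. Their description size is at most $12\sum_{i<h}\ell/b_i\le6\ell$, because $b_i\ge2^{i+1}\rho$. The new gates add at most $(2\rho+5/2)\ell$ wires and $6\ell$ description size. □

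### B.2 MEETING THE THREE BUDGETS

If $M$ is bounded by a constant, one row multiplies the letters in $n$ calls and linear work. Assume otherwise.

For a large constant $K_1$ and $K_0\ge2K_1$, choose

$$\rho\approx\min\{B/(K_1n),\,n\},\qquad D=\alpha(B,n)+\frac{\log n}{\log(\kappa\rho)},$$

$$\ell\approx\min\{M/c,\,n/D\},\qquad q\approx\min\{\kappa\rho,\,\ell\}.$$

Here $\approx$ means rounding down to a power of two. The constant $c$ is large enough for the $O(\ell)$ rows below to fit.

**Schedule.** First, $\ell$ rows multiply contiguous input chunks in the syntactic monoid, gathering one letter per call. Divide their results into blocks of length $q$. Multiply within each block using Lemma 9, where (1) permits $t=\alpha(B,n)+O(1)$.

Multiply the block results in a $q$-ary tree, implementing each fill by scanning prefixes. The tree has $O(\ell/q)$ items and hence $O(\ell)$ wires. The complete circuit has depth $O(D)$, description size $O(\ell)$, and $O(\rho\ell)$ wires.

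**Implementation.** Give each gate a row and reevaluate it on every call. Store higher recursive levels first, so every list increases in address. A last-gate masks $\bot$ and scores by address. Finite tables, additions, comparisons, and conditional assignments have exact constant-size ReLU implementations on bounded integers. A clock stops the loop after $O(n/\ell+D)=O(\Phi+\alpha(B,n))$ calls.

**Costs.** Give all rows the same number of gathers and one scan per stage. Pad every scan to at least $\lceil q/\kappa\rceil$ slots. No list exceeds $q$, so the largest row charge is at most $\kappa$ times the smallest.

Since $q/\kappa\le\rho$, each call costs $O(\rho\ell)$. Preparation takes $O(n)$ operations and words. Total work is $O(\rho(n+\ell D))=O(\rho n)$, which is at most $B$ for large $K_1$. This completes the proof of Theorem 4. □

## C THE CONSTRUCTION WITH BOTH ABILITIES

Each language $\Sigma_0^*a_1\cdots a_h\Sigma_h^*$ has a nondeterministic automaton whose state never decreases. Taking disjoint unions shows that a level-two language is determined by a product in $\mathbb T_k$, the monoid of upper triangular Boolean $k\times k$ matrices, for some $k$. A run changes state at most $k-1$ times. The monoid is aperiodic, since a self-loop in a long run can be repeated or removed.

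Treat the elements of $\mathbb T_k$ as letters, and write $\pi(X)$ for the product over an interval $X$.

**Proposition 10 (Constant-stage products).** *Fix $k$ and $\varepsilon>0$. There is a power of two $b$ such that, for every power $q$ of $b$, a randomized program on $\mathbb T_k^q$ has $O(1)$ stages, $O(q)$ rows, lists of length $O(q)$, and $O(q)$ expected work on every input. Its output is always entrywise at most the true product, and equals it with probability at least $1-\varepsilon$.*

Let $\sigma=|\mathbb T_k|$. Take a power of two $\Lambda\ge4$, to be fixed later, and put $b=\Lambda^{2\sigma}$.

### C.1 SELECTING SCALES

A *node* of level $j$ is an aligned interval of length $b^j$. For $j\ge1$, each node independently samples $(b/2)^j$ uniform positions with replacement. It *hits* a letter $d$ if a sampled position contains $d$, and otherwise *misses* $d$. Leaves miss by convention. A node is *$d$-active* if it misses $d$ and its parent hits $d$.

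Put $\psi(\theta)=1/(1+\theta)$. If a node of level $j\ge1$ contains $2^j\theta$ occurrences of $d$, then

$$\Pr[\text{miss}]\le e^{-\theta}\le\psi(\theta),\qquad \Pr[\text{hit}]\le\min\{1,\theta\}\le2(1-\psi(\theta)).\tag{3}$$

**Lemma 11 (Active length).** *For every word and letter $d$, the $d$-active nodes have expected total length at most $5q$.*

*Proof.* Leaves contribute at most $q$. Choose a uniform position, and let $2^j\theta_j$ count the occurrences of $d$ in its level-$j$ ancestor. By (3) and independence, the other nodes contribute at most

$$2q\sum_{1\le j<\log_b q}\mathbb E\big[(1-\psi(\theta_{j+1}))\,\psi(\theta_j)\big].\tag{4}$$

Condition on the ancestor of level $j+1$, and write $\theta=\theta_{j+1}$. The conditional mean of $\theta_j$ is $2\theta/b\le\theta/2$. By convexity, the conditional mean $\mu$ of $\psi(\theta_j)$ is at least $1/(1+\theta/2)$. Therefore

$$\mu-\tfrac12(1-\psi(\theta))\mu=\mu\,\frac{1+\theta/2}{1+\theta}\ge\psi(\theta).$$

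Each summand of (4) is thus at most $2\,\mathbb E[\psi(\theta_j)-\psi(\theta_{j+1})]$. The sum telescopes to at most 2. □

### C.2 FINDING CONSECUTIVE OCCURRENCES

Partition a level-$j$ node $J$ into $\Lambda^j$ classes as follows. Cut it into stretches of length $\Lambda^j$, and cyclically rotate each by an independent uniform offset. Class $h$ takes the $h$th position of each rotated stretch. Two positions share a class with probability at most $\Lambda^{-j}$. We use one table of offsets per level, independent of the samples.

The *candidates* of $(J,d)$ are the first occurrence of $d$ in each class, together with the nearest occurrence on each side of $J$ within distance $2b|J|$, whenever these exist.

For a nonempty interval $X$, take the least $j$ with $b^j\ge|X|$. The one or two level-$j$ nodes meeting $X$ are its *tops*.

**Lemma 12 (Finding a given pair).** *Let $u<v$ be consecutive occurrences of $d$ in $X$. Except with probability $8/\Lambda$, they are consecutive candidates of $(J,d)$ for some $J$ that is a top of $X$ or a $d$-active descendant of a top.*

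*Proof.* Let $I$ be a largest node strictly between $u$ and $v$, or the leaf $v$ if $v=u+1$. Then $I$ always misses $d$. Maximality gives $v-u\le2b|I|$.

Follow the path to $I$ from the top containing it, and let $J$ be the first node that misses $d$. It is either that top or a $d$-active node. Since $J$ meets $(u,v]$, whichever of $u,v$ lie outside $J$ are nearest occurrences on their sides, within the allowed distance. An endpoint inside $J$ is a candidate unless its class contains another occurrence of $d$.

Let $c_j$ count occurrences of $d$ in the path's level-$j$ node. A leaf has no collisions. By (3) and independence of the offsets, failure has probability at most

$$\sum_{j\ge1}\psi(c_j2^{-j})\,\frac{2c_j}{\Lambda^j}\le2\sum_{j\ge1}(2/\Lambda)^j\le\frac8\Lambda.$$

If both endpoints are candidates, they are consecutive candidates. □

### C.3 COMPUTING PRODUCTS

Fix $\Gamma\subseteq\mathbb T_k$. A *$\Gamma$-interval* uses only letters of $\Gamma$. An interval is *full* if it contains every letter of $\Gamma$. A state is *stable* if it has a self-loop under every letter of $\Gamma$.

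For nonempty $\Gamma$, repeatedly removing the shortest full prefix splits a $\Gamma$-interval into *arches* and a possibly empty remainder. We call all of these its *pieces*. The remainder omits some letter of $\Gamma$, and an arch's last letter occurs nowhere else in that arch. Every full subinterval therefore contains the last position of an arch. In particular,

$$h\text{ consecutive pieces contain at most }h\text{ disjoint full intervals.}\tag{5}$$

Put $C=2k+3$. We define $\mathrm{Product}_\Gamma(X)$ for $\Gamma$-intervals by induction on $|\Gamma|$, using two auxiliary procedures. An empty interval returns the identity, which also covers $\Gamma=\emptyset$. We write intervals as $(l,r]$ and identify $v$ with the boundary after position $v$.

**$\mathrm{Facts}_\Gamma(v,g)$.** From $v$, take $C$ successive steps to the right, each across a shortest full interval. Do the same to the left. A step stops early upon reaching distance $g$ from $v$ or an end of the word. Count $v$ as a stop in both directions.

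For each left stop $l$ and right stop $r$, test whether $Y=(l,r]$ is a $\Gamma$-interval with at most $C$ arches. If so, deleting the arches' last letters leaves at most $C+1$ intervals over proper subsets of $\Gamma$. Evaluate these recursively, and multiply the results and deleted letters in order to obtain a matrix $U_Y$. Store the *fact* $(Y,U_Y)$.

**$\mathrm{Explore}_\Gamma(J,d)$.** Find the candidates of $(J,d)$. For every two consecutive candidates $u<v$, run $\mathrm{Facts}_\Gamma(v,C(v-u))$.

**Preprocessing.** In increasing order of $|\Gamma|$, run $\mathrm{Explore}_\Gamma(J,d)$ for all $d\in\Gamma$ and all $d$-active nodes $J$ in parallel.

**$\mathrm{Product}_\Gamma(X)$.** Run $\mathrm{Facts}_\Gamma(v,|X|)$ at both boundaries $v$ of $X$. Run $\mathrm{Explore}_\Gamma(J,d)$ for each top $J$ and each $d\in\Gamma$. The *available* facts are those just computed and those stored for $\Gamma$ at descendants of the tops.

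Set entry $(p,p')$ to one exactly when, for some $1\le h\le k+1$, there are available facts on $Y_1,\dots,Y_h$ and states $p=p_0,\dots,p_h=p'$ such that:

- $Y_1$ starts at the left boundary of $X$, $Y_h$ ends at its right boundary, and each $Y_i$ ends no later than $Y_{i+1}$ starts;
- $U_{Y_i}(p_{i-1},p_i)=1$ for every $i$;
- $p_1,\dots,p_{h-1}$ are stable.

The program returns $\mathrm{Product}_{\mathbb T_k}((0,q])$. All invocations share the same samples and offsets. Thus a result depends on its arguments, the word, and the coins, but not on which rows compute it.

**No false entries.** By induction, every stored matrix satisfies $U_Y\le\pi(Y)$. A run can remain in a stable state between successive facts, since $X$ is a $\Gamma$-interval. Hence $\mathrm{Product}_\Gamma(X)\le\pi(X)$.

**True entries are likely to be found.** Fix a true entry of $\pi(X)$ and a run witnessing it. Mark the first piece, the last piece, and every piece where the run changes state. At most $k+1$ pieces are marked.

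Merge successive marked pieces into a *cluster* whenever at most one unmarked piece separates them, including that piece. There are at most $k+1$ clusters, each with at most $2k+1$ pieces. Successive clusters are separated by at least two arches. Across those arches the run stays in one state, which must be stable.

Consider a cluster $H$ other than the first and last. Let $v$ end its longest arch, and let $d$ be the letter at $v$. The preceding occurrence $u$ of $d$ lies in the preceding arch, hence in $X$. Moreover, $v-u$ is at least the longest arch's length, so $C(v-u)\ge|H|$. By Lemma 12, the facts from $\mathrm{Facts}_\Gamma(v,C(v-u))$ are available except with probability $8/\Lambda$.

In each direction, choose the first stop at or beyond the boundary of $H$. A step ending strictly inside $H$ is not cut short, so (5) shows that these stops are reached within $C$ steps. Neither stop passes the adjacent arch, because that arch is full. They define a $\Gamma$-interval $Y\supseteq H$ lying in at most $C$ pieces. By (5), $Y$ has at most $C$ arches and is stored as a fact.

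Apply the same argument to the first cluster from the left boundary of $X$, and to the last cluster from the right boundary. These facts are always available. If there is only one cluster, start at the left boundary; the distance cap gives $Y=X$.

The chosen intervals do not overlap, since at least two arches separate successive clusters. If their facts are available and their matrices are correct, the fixed run satisfies all three conditions above.

The chosen pairs, intervals, and recursive subintervals are determined by the word, $X$, and the run, independently of the coins. Let $\eta_s$ bound the probability of an incorrect product on a fixed interval when $|\Gamma|\le s$. A union bound over entries, clusters, and recursive invocations gives

$$\eta_0=0,\qquad \eta_s\le k^2(k+1)\big(8/\Lambda+(C+1)\eta_{s-1}\big).$$

The coefficients and recursion depth depend only on $k$. A sufficiently large constant $\Lambda$ therefore gives $\eta_\sigma\le\varepsilon$.

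### C.4 ROWS, STAGES, AND WORK

Each invocation has a preallocated team of rows, whose members gather their arguments from a fixed leader. We show by induction that $\mathrm{Product}_\Gamma(X)$ uses $O(1)$ stages and $O(|X|+1)$ slots, apart from idle rows. A team of $O(\Lambda^{|\Gamma|j})$ rows suffices for all $|X|\le b^j$.

**Facts and exploration.** Finding stops and arches takes constantly many scans for first or last occurrences. Including its recursive invocations, $\mathrm{Facts}_\Gamma(v,g)$ therefore reads $O(g+1)$ slots.

At level $j$, exploration uses $\Lambda^j+2$ candidate rows. Scanning the classes and the two sides costs $O(|J|)$. Each candidate scans the candidate rows for its predecessor, at total cost $O(\Lambda^{2j})=O(|J|)$. Distances between consecutive candidates sum to at most $(4b+1)|J|$, so all their facts cost $O(|J|)$.

Each candidate needs constantly many recursive teams, for lengths at most $b^{j+O(1)}$. This proves the team bound. A team working below its maximum level uses an initial segment of its candidate rows and of its fact rows.

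**Stored facts.** A level-$j$ node owns $O((b/2)^j+\Lambda^{\sigma j})=O((b/2)^j)$ rows for sampling and preprocessing. The subtree of $J$ consequently owns $O(|J|\sum_j2^{-j})=O(|J|)$ rows. Store subtrees contiguously. The whole program has $O(q)$ rows, and the facts available to $X$ lie in constantly many address intervals of total length $O(|X|)$.

To find the tops, scan the ancestors of the first and last positions of $X$, up to the required length. Input-independent parent pointers enumerate these lists. The node records supply endpoints, class counts, and addresses.

**Combining facts.** There are constantly many state sequences $p_0,\dots,p_h$. For each, successively select the eligible fact with the earliest right endpoint, requiring the last fact to end at the right boundary of $X$. An earlier endpoint never excludes a later choice. Thus $h$ scans decide whether the required facts exist. This completes the induction.

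**Total cost.** Sampling rows gather their sampled letters, and each node scans its sampling rows and gathers its parent's result. This takes $O(1)$ stages and $O(q)$ work. By Lemma 11, all preprocessing explorations cost $O(q)$ in expectation. Idle rows add $O(q)$ over the constantly many stages.

The samples and offsets use $O(q)$ random bits and are prepared as metadata. Every list can be enumerated at constant cost per slot without inspecting other input-dependent records. Scores are signed positions, and masks compare query and source fields. The remaining arithmetic uses additions, comparisons, multiplication by constants, and finite tables. This proves Proposition 10. □

### C.5 COMPLETION OF THEOREM 5

Use the construction of Appendix B.2 over $\mathbb T_k$, with $D=1+\log n/\log(\kappa\rho)$. Round $\ell$ and $q$ down to powers of $b$, taking $K_0\ge bK_1$. Bounded $M$ is again handled by one row.

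After loading, apply Proposition 10 once to each block of length $q$, in place of the circuit from Lemma 9. Its stages belong to the shared block and are enabled by the clock. Compute each block's diagonal exactly with $k$ further scans, since a diagonal entry of the product is the conjunction of the letters' corresponding entries. Multiply the block results with the same deterministic tree.

No false entry is produced. For each true entry, fix a witnessing run. It changes state in at most $k-1$ blocks and uses exact diagonal entries in all others. The total error is therefore at most $k^3\varepsilon$, and we choose $\varepsilon=\delta/k^3$.

All lists have length at most $c'q$ for a constant $c'$. Padding each to at least $\lceil c'q/\kappa\rceil$ slots enforces the imbalance cap for every input and every outcome of the coins. Expected work is $O(\rho n)\le B$ for large $K_1$, and storage is $O(n\log n)$ bits. The number of calls is $O(n/\ell+D)=O(\Phi)$, matching Appendix A.2. □
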